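# Statistical Calibration at High Confidence: The Exact Minimax Prediction Radius and the Price of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a physical system can be predicted, at a prescribed confidence level, from $n$ noisy observations and an imperfect computer model whose discrepancy lies in a reproducing kernel Hilbert space. Dai and Chien bounded this error up to unspecified constants, treating the best calibration parameter as known. We give finite-sample upper and lower bounds that determine it asymptotically, constant included, at every confidence level $1-e^{-t}$ with $2\le t=o(n)$. The answer is an explicit two-dimensional minimization, and it is attained by a family of spectral filters that extends Pinsker's. The same formula gives the worst-case price of learning the calibration parameter. At fixed confidence, a computer model with $M$ settings adds $2\sigma^2n^{-1}\log M$ to the squared error, and the constant 2 is sharp. We construct a predictor that pays this price and relate it to Bayesian calibration.

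## 1. Introduction

A computer model $\eta(\cdot,\theta)$ is tuned to a physical system $\zeta$ by means of observations

$$Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i\sim\Pi$ on $\Omega=[0,1]^d$ and the $\varepsilon_i\sim N(0,\sigma^2)$ are independent. Usually no value of $\theta$ reproduces $\zeta$, so a predictor must also estimate the discrepancy $\zeta-\eta(\cdot,\theta)$ [8].

Dai and Chien [4] gave a finite-sample theory for discrepancies in a reproducing kernel Hilbert space (RKHS) with eigenvalues of order $\nu^{-2m/d}$ and bounded eigenfunctions. For fixed signal and noise levels and $\alpha^2\le n$, their Theorem 3.2 bounds the squared error of kernel ridge regression by a multiple of $(\alpha^2/n)^{2m/(2m+d)}$, with probability $1-8e^{-\alpha^2}$. Their Theorem 3.1 gives a lower bound of order $n^{-2m/(2m+d)}$ that holds with an unspecified positive probability. They apply both results at the $\theta$ that minimizes the RKHS norm of the discrepancy.

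This leaves open the constant, the true dependence on the confidence level, and the cost of not knowing $\theta$. We answer the three questions with one formula, the benchmark $q_n$ in (2.5).

### 1.1. Comparison with existing work

Write $\tau^2=\sigma^2/n$. Our results differ from earlier ones in three respects.

- **Confidence.** Exact constants over ellipsoids originate with Pinsker [14]. See [12] for regression, [20] for general losses, and [1, 10] for recent refinements. Pathak, Wainwright and Xiao [13] treat general random designs up to a constant factor. None of these results gives the exact error at exponentially small failure probabilities. Minimax quantiles are studied up to constants in [11], and exactly for unconstrained linear regression in [6]. Large-deviation efficiency is studied in [16]. The order $n^{-2m/(2m+d)}+t/n$ follows from standard concentration arguments, and we do not claim it as new. To our knowledge, the exact value and the optimal filter were unknown when these two terms are comparable.
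- **Calibration.** The theories in [21, 22, 24] are asymptotic and concern a fixed computer model. Combining $M$ settings of a model is an aggregation problem. With $h=\log M$, the known deviation remainders are $4\tau^2(t+h)$ for fixed candidates [3] and $30\tau^2(t+2h)$ for affine estimators [2]. For fixed candidates our remainder is $2\tau^2(\sqrt t+\sqrt h)^2$, and our bound stays sharp when a nonparametric discrepancy is estimated as well.
- **Assumptions.** Our finite-sample bounds need neither a decay rate for the eigenvalues nor bounded eigenfunctions.

Several ideas in the proofs are borrowed. The duality between exponential quadratic loss and relative entropy is familiar from risk-sensitive estimation [9]. The lower bounds adapt the sphere-packing argument of channel coding [15, 17]. The calibration weights are a continuous-time form of Bernstein online aggregation [23], averaged over time as in progressive mixture rules.

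Section 2 defines the minimax radius and the benchmark. Section 3 states the results, Section 4 describes the predictor, and Section 5 works out an example. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Prediction-oriented calibration at a given confidence

### 2.1. The minimax radius

Let $\mathcal H$ be a separable RKHS with a bounded measurable kernel $K$. Unsubscripted norms and inner products are those of $L_2(\Pi)$, $|\cdot|$ is the Euclidean norm, and $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$.

Suppose that $K$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_\nu$. By [18], these can be chosen so that the $\sqrt{\lambda_\nu}\phi_\nu$ are orthonormal in $\mathcal H$. Every $g\in\mathcal H$ lies in their closed span in $L_2(\Pi)$ and satisfies $\sum_\nu\langle g,\phi_\nu\rangle^2/\lambda_\nu\le\|g\|_{\mathcal H}^2$.

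As in [4], assume that $\mathcal M=\{\eta(\cdot,\theta):\theta\in\Theta\}\subset\mathcal H$. Since $\theta$ is not identifiable, we work with the class $\mathcal M+\mathcal B_R$, where $\mathcal B_R=\{g:\|g\|_{\mathcal H}\le R\}$ and $R>0$. It consists of the systems for which some calibration leaves a discrepancy of norm at most $R$. The *minimax radius* of a class $\mathcal F$ is

$$\rho_n(\mathcal F,t)=\inf\Big\{\rho\ge0:\ \inf_{\tilde\zeta}\sup_{\zeta\in\mathcal F}\mathbb P\big(\|\tilde\zeta-\zeta\|>\rho\big)\le e^{-t}\Big\}. \tag{2.1}$$

The randomness of the design enters through

$$\mathcal N(\lambda)=\sup_{x,\ g\ne0}\frac{g(x)^2}{\|g\|^2+\lambda\|g\|_{\mathcal H}^2},\qquad \kappa_n(\lambda,t)=\Big\{\frac{3\mathcal N(\lambda)(t+\log 32n)}{n}\Big\}^{1/2}. \tag{2.2}$$

We always have $\mathcal N(\lambda)\le\sup_xK(x,x)/\lambda$. The letter $C$ denotes absolute constants.

### 2.2. Definition of the benchmark

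For $0\le a\le1$ and $0<u<1$, put

$$\ell(a,u)=\frac{1-a}{1+\sqrt{a(1-u+au)}},\qquad \psi(a,u)=-\frac1u\log\{1-u\,\ell(a,u)^2\}. \tag{2.3}$$

Thus $\ell=\ell(a,u)$ is the root in $[0,1]$ of

$$(1-\ell)^2=a(1-u\ell^2). \tag{2.4}$$

For $a>0$, both functions extend continuously to $u\in[0,1]$. At $u=0$ we recover Pinsker's weight $1-\sqrt a$, and at $u=1$ the weight is $(1-a)/(1+a)$.

For $\mu>0$, let $a_\nu=\min(\mu/\lambda_\nu,1)$, $\ell_\nu=\ell(a_\nu,u)$ and $\psi_\nu=\psi(a_\nu,u)$. Only finitely many $\ell_\nu$ are nonzero. The benchmark is

$$q_n(R,t,h)=\inf_{\mu>0,\ 0<u<1}\Big\{\mu R^2+\tau^2\Big(\sum_\nu\psi_\nu+\frac{2t}{u}+\frac{2h}{1-u}\Big)\Big\}. \tag{2.5}$$

Here $h$ will be the logarithm of the number of settings of the computer model. Let $\mathcal P_n(R)=\inf_\mu\{\mu R^2+\tau^2\sum_\nu(1-\sqrt{a_\nu})^2\}$ be Pinsker's risk. Section A.1 shows that

$$\mathcal P_n(R)+2\tau^2(\sqrt t+\sqrt h)^2\ \le\ q_n(R,t,h)\ \le\ \Big(\sqrt{\mathcal P_n(R)+2\tau^2h}+\tau\sqrt{2t}\Big)^2. \tag{2.6}$$

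## 3. Main results

We first treat regression over a ball, which is the calibration problem with $\theta$ known. We then let $\theta$ be unknown.

### 3.1. Non-asymptotic minimax radii for nonparametric regression

We begin with the lower bound.

**Theorem 3.1.** *Let $t\ge2$ and $q=q_n(R,t,0)$. For every $N\ge1$ with $\kappa=\kappa_n(\lambda_N,2)\le1/2$,*

$$\rho_n(\mathcal B_R,t)\ \ge\ \Big(1-\kappa-\frac{20q}{\lambda_1R^2}\Big)\sqrt q-R\sqrt{\lambda_{N+1}}-C\tau .$$

The benchmark is attained by filtering an undersmoothed kernel ridge estimator. Let $\hat\zeta_{n,\lambda}$ minimize $n^{-1}\sum_i\{Y_i-g(X_i)\}^2+\lambda\|g\|_{\mathcal H}^2$.

**Theorem 3.2.** *Let $t\ge2$ and $q=q_n(R,t,0)$, and let $\lambda>0$ satisfy $\kappa=\kappa_n(\lambda,t)\le1/2$. There are deterministic $\mu$ and $u$ such that the estimator $\hat\zeta=\sum_\nu\ell_\nu\langle\hat\zeta_{n,\kappa\lambda},\phi_\nu\rangle\phi_\nu$ satisfies, for every $\zeta\in\mathcal B_R$ and with probability at least $1-e^{-t}$,*

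$$\|\hat\zeta-\zeta\|\ \le\ (1+\kappa)\sqrt q+2R\sqrt\lambda+3\tau .$$

The two bounds meet under a standard embedding condition; compare [7].

**Assumption 3.1.** For some $\beta\in(0,1)$, $\mathcal N(\lambda)=O(\lambda^{-\beta})$ as $\lambda\to0$.

The assumptions of [4] imply this with $\beta=d/(2m)$, because they give $\mathcal N(\lambda)\le c_\phi^2\sum_\nu\lambda_\nu/(\lambda_\nu+\lambda)$, where $c_\phi$ bounds the eigenfunctions. By the Gagliardo–Nirenberg inequality, it also holds for every kernel generating $W_2^m(\Omega)$ with $2m>d$, provided that $\Pi$ has a density bounded below.

**Corollary 3.3.** *Under Assumption 3.1, fix $R$ and $\sigma$. For every sequence with $2\le t_n=o(n)$,*

$$\rho_n(\mathcal B_R,t_n)^2=\{1+o(1)\}\,q_n(R,t_n,0).$$

By (2.6), there are three regimes. If $t_n\ll\mathcal P_n/\tau^2$, the squared radius is asymptotic to $\mathcal P_n$, so confidence is free to first order. If $t_n\gg\mathcal P_n/\tau^2$, it is asymptotic to $2\sigma^2t_n/n$ for every kernel. Between these, the full formula (2.5) is needed. In the setting of [4] the transition occurs at $t_n\asymp n^{d/(2m+d)}$, where the bound of [4] exceeds the minimax value by a power of $n$.

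### 3.2. Optimal calibration and prediction

The next theorem requires no knowledge of the best $\theta$, and no smoothness or convexity of the computer model.

**Theorem 3.4.** *Let $\mathcal M$ have diameter $\Delta$ in $\mathcal H$. Let $\eta_1,\dots,\eta_M\in\mathcal M$ be such that every element of $\mathcal M$ is within $L_2(\Pi)$-distance $\varrho$ of one of them. Let $t\ge2$, $q=q_n(R,t,\log M)$ and $\kappa=\kappa_n(\lambda,t)\le1/2$. The predictor of Section 4 satisfies, for every $\zeta\in\mathcal M+\mathcal B_R$ and with probability at least $1-e^{-t}$,*

$$\|\hat\zeta-\zeta\|\ \le\ (1+\kappa)\sqrt q+2(R+\Delta)\sqrt\lambda+\varrho+3\tau .$$

The dependence on $M$ cannot be improved.

**Theorem 3.5.** *Let $t\ge2$, $q=q_n(R,t,\log M)$, $0<\omega\le1/3$ and $N'=\lceil4\omega^{-2}\log M\rceil$. Let $N\ge1$ satisfy $\kappa=\kappa_n(\lambda_{N+N'},2)\le1/2$. There is a computer model $\mathcal M$ with at most $M$ elements and $\Delta^2\le20q/\lambda_{N+N'}$ such that*

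$$\rho_n(\mathcal M+\mathcal B_R,t)\ \ge\ \Big(1-\kappa-2\omega-\frac{20q}{\lambda_1R^2}\Big)\sqrt q-R\sqrt{\lambda_{N+1}}-C\tau\sqrt{\log(1/\omega)} .$$

For polynomially decaying eigenvalues the constant is explicit. With $J(u)=\int_0^1\psi(s^\gamma,u)\,ds$, define

$$C_\gamma(t_*,h_*)=\inf_{0<u<1}\Big\{(\gamma+1)\Big(\frac{J(u)}{\gamma}\Big)^{\gamma/(\gamma+1)}+\frac{2t_*}{u}+\frac{2h_*}{1-u}\Big\}. \tag{3.1}$$

**Corollary 3.6.** *Under Assumption 3.1, let $\lambda_\nu\sim c\nu^{-\gamma}$, fix $R$ and $\sigma$, and put $N_n=(cR^2/\tau^2)^{1/(\gamma+1)}$. Suppose that $t_n\ge2$, $t_n/N_n\to t_*<\infty$ and $(\log M_n)/N_n\to h_*<\infty$. Every sequence of computer models $\mathcal M_n$ with at most $M_n$ elements and bounded diameters satisfies*

$$\limsup_{n\to\infty}\frac{\rho_n(\mathcal M_n+\mathcal B_R,t_n)^2}{\tau^2N_n}\le C_\gamma(t_*,h_*).$$

*For every $\epsilon>0$, some such sequence has lower limit at least $C_\gamma(t_*,h_*)-\epsilon$. If $h_*=0$, the ratio converges to $C_\gamma(t_*,0)$ for every such sequence.*

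The setting of [4] corresponds to $\gamma=2m/d$, for which $\tau^2N_n\asymp n^{-2m/(2m+d)}$.

### 3.3. When the computer model improves prediction

Theorem 3.6 of [4] concludes that a computer model improves the error bound whenever it lowers the relevant RKHS norm, say from $R_0$ to $R$. Our results add the cost of learning $\theta$. At fixed confidence, (2.6) gives

$$q_n(R,t,\log M)\sim\mathcal P_n(R)+2\tau^2\log M.$$

To first order, the guarantee therefore improves when $\mathcal P_n(R_0)-\mathcal P_n(R)$ exceeds $2\tau^2\log M$.

Suppose next that $\Theta\subset\mathbb R^p$ is bounded, $\Delta<\infty$, and $\theta\mapsto\eta(\cdot,\theta)$ is Lipschitz into $L_2(\Pi)$. Then we may take $\varrho=\tau$ and $\log M=O(p\log n)$. Under the assumptions of [4], Theorem 3.4 and (A.2) below show that the data-driven predictor attains the radius of an oracle who knows the best $\theta$. It does so with the same constant, at every level covered by Corollary 3.3.

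## 4. An algorithm

Let $h=\log M$ and $\tau_+^2=\tau^2/(1-\kappa)$. Choose $(\mu,u)$ so that the expression in braces in (2.5), with $t+\log2$ in place of $t$, is at most $(\sqrt q+2\tau)^2$. This is possible by (A.3).

Let $\mathcal V\subset L_2(\Pi)$ be spanned by the $\eta_j$ and by the $\phi_\nu$ with $\ell_\nu>0$. On $\mathcal V$ define

$$Lg=\sum_\nu\ell_\nu\langle g,\phi_\nu\rangle\phi_\nu,\qquad D=I-L,\qquad W=(I-uL)^{-1}.$$

1. **Pilot.** Let $S:\mathbb R^n\to L_2(\Pi)$ map a response vector to its kernel ridge fit with penalty $\kappa\lambda$. Put $\tilde\zeta=\eta_1+S\big((Y_i-\eta_1(X_i))_{i\le n}\big)$.
2. **Whitening.** Let $P_{\mathcal V}$ be the projection onto $\mathcal V$. Form $y$ by adding to $P_{\mathcal V}\tilde\zeta$ a fresh centered Gaussian vector in $\mathcal V$ with covariance $\tau_+^2I-\sigma^2P_{\mathcal V}SS^*P_{\mathcal V}$. If this operator is not positive semidefinite, add nothing.
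3. **Calibration.** Draw a standard Brownian bridge $B^\circ$ in $\mathcal V$ and set $Z_s=sy+\tau_+D^{-1/2}B_s^\circ$ for $0\le s\le1$. Starting from $\pi_0(j)=1/M$, solve
$$d\pi_s(j)=\frac{1-u}{\tau_+^2}\,\pi_s(j)\,\big\langle\eta_j-\bar\eta_s,\ WD^2(dZ_s-\bar\eta_s\,ds)\big\rangle,\qquad\bar\eta_s=\sum_j\pi_s(j)\eta_j. \tag{4.1}$$
4. **Prediction.** Put $\hat\eta=\int_0^1\bar\eta_s\,ds$ and $\hat f=\hat\eta+L(y-\hat\eta)$. Output the average $\hat\zeta$ of $\hat f$ over the auxiliary randomness in steps 2 and 3.

When $M=1$ and $\eta_1=0$, this is the estimator of Theorem 3.2. Its analysis rests on the following oracle inequality, in which $\|g\|_\mu^2=\sum_\nu a_\nu\langle g,\phi_\nu\rangle^2$.

**Proposition 4.1.** *If $y\sim N(f,\tau_+^2I)$ on $\mathcal V$, then for every $f\in\mathcal V$ and every $k\le M$,*

$$\frac{2\tau_+^2}{u}\log\mathbb E\exp\Big\{\frac{u\|\hat f-f\|^2}{2\tau_+^2}\Big\}\ \le\ \|f-\eta_k\|_\mu^2+\tau_+^2\Big(\sum_\nu\psi_\nu+\frac{2h}{1-u}\Big).$$

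### 4.1. Relation to Bayesian calibration

In the spirit of [8], give the settings a uniform prior and the discrepancy the prior $N(0,\tau_+^2LD^{-1})$. Given setting $j$, the posterior mean of $f$ is $\eta_j+L(y-\eta_j)$. The posterior probabilities of the settings given $(Z_r)_{r\le s}$ solve (4.1) with $D$ in place of $(1-u)WD^2$. Our update is thus the Bayesian one with a reduced, frequency-dependent gain.

By (2.4), the eigenvalues of $WD^2$ lie between $a_\nu$ and $2a_\nu$. Up to a factor of two, the settings are compared in the scaled RKHS norm at low frequencies and in the $L_2$ norm at high frequencies. This combines the calibration criteria of [4] and [22].

## 5. An example

Let $K(x,x')=\min(x,x')$ with the uniform design on $[0,1]$. Then $\lambda_\nu=\{\pi(\nu-1/2)\}^{-2}$, so $\gamma=2$ and $N_n=\{nR^2/(\pi\sigma)^2\}^{1/3}$. Direct integration gives $J(0)=1/3$ and $J(1)=\pi-2$.

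Hence $C_2(0,h_*)=(3/4)^{1/3}+2h_*$. As $t_*$ grows from $0$ to $\infty$, the difference $C_2(t_*,0)-2t_*$ increases from $(3/4)^{1/3}\approx0.909$ to $3(\pi/2-1)^{2/3}\approx2.064$.

In particular, $C_2(1,0)<4.07$. The upper bound in (2.6), which is what Gaussian concentration gives for Pinsker's estimator, equals $5.60$ on this scale. The exact radius therefore does not follow from Pinsker's theorem and concentration alone.

## 6. Concluding remarks

The benchmark (2.5) accounts jointly for the discrepancy, the confidence level and the size of the computer model. The results have the following limitations.

- The predictor uses $R$, $\sigma$, $t$ and $\Pi$. We do not prove adaptation to these.
- Exactness is proved for $t=o(n)$. We make no such claim when $t$ is of order $n$.
- The price of calibration is exact for the hardest model with a given number of settings. A particular model may be cheaper.
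- The predictor averages several outputs of the computer model and does not estimate a physical value of $\theta$.

## Appendix A. Proofs of technical results

Section A.1 proves the results of Section 3, and Section A.2 proves Proposition 4.1. The two key lemmas are in Section A.3.

### A.1. Proofs for Section 3

We first record some properties of the benchmark. Put $v=\ell/(1-u\ell)$. Implicit differentiation of (2.4) gives

$$a\,\partial_a\psi=-(1-\ell)v,\qquad u\,\partial_u\psi=\ell v-\psi. \tag{A.1}$$

Also $\ell^2\le\psi\le\ell v\le\ell^2/(1-u)$. Hence $\psi$ decreases in $a$ and increases in $u$, while $(1-u)\psi$ decreases in $u$. In particular $\psi(a,0)\le\psi(a,u)\le\psi(a,0)/(1-u)$, and minimizing over $u$ gives (2.6).

Replacing $u$ by $(1-s)u$ shows that $q_n(R,t,h)\le q_n(R,t,0)/(1-s)+2\tau^2h/s$ for $0<s<1$. Therefore

$$\sqrt{q_n(R,t,h)}\le\sqrt{q_n(R,t,0)}+\tau\sqrt{2h}. \tag{A.2}$$

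Now let $t\ge2$, $q=q_n(R,t,h)$ and $u_0=\tau/\sqrt q\le1/2$. Replacing $u$ by $\max(u,u_0)$ gives $q_n(R,t+\log2,h)\le(1+2u_0)q+2\tau^2(\log2)/u_0$. Therefore

$$\sqrt{q_n(R,t+\log2,h)}<\sqrt q+2\tau. \tag{A.3}$$

#### A.1.1. Lower bounds: Theorems 3.1 and 3.5

We first work in a Gaussian sequence model.

**Proposition A.1.** *Let $\tau=1$, $t\ge2$ and $h=\log M$, and let $q$ be given by (2.5) using only $\lambda_1,\dots,\lambda_N$. Let $\mathcal E=\{f\in\mathbb R^N:\sum f_\nu^2/\lambda_\nu\le R^2\}$, and let $\omega$ and $N'$ be as in Theorem 3.5. There are $\eta_1,\dots,\eta_M\in\mathbb R^{N'}$ with $|\eta_j|^2\le5q$, and a prior on $\mathcal E\times\{\eta_j\}$, with the following property. Every estimator of $(f,\eta)$ based on $(y,y')\sim N((f,\eta),I)$ has Euclidean error at least*

$$\Big(1-2\omega-\frac{20q}{\lambda_1R^2}\Big)\sqrt q-C\sqrt{\log(1/\omega)}$$

*with probability at least $\frac98e^{-t}$. If $M=1$, the error bound can be replaced by $\{1-20q/(\lambda_1R^2)\}\sqrt q-C$.*

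*Proof.* The claim is trivial unless $q$ exceeds a large absolute constant and $R_1^2=R^2-20q/\lambda_1$ is positive, so assume both. If $0<h<1+\log(1/\omega)$, take all $\eta_j=0$ and combine the case $M=1$ with (A.2). We may thus assume that $h=0$ or $h\ge1+\log(1/\omega)$.

**Step 1: a stationary point.** In this proof redefine $a_1=0$, so that $\ell_1=1$ and $\psi_1=-u^{-1}\log(1-u)$. With $C_1,C_2$ from Lemma A.2, put

$$c_1=C_1\sqrt q,\qquad c_2=2c_1+2C_2\sqrt q,\qquad t'=t-1.9,$$

$$F(\mu,u)=\mu R_1^2+\sum_{\nu\le N}\psi_\nu+\frac{2t'}u+\frac{2h}{1-u}.$$

The function $F-c_1\log\mu+c_2\log u$ is continuously differentiable on $(0,\infty)\times(0,1)$ and tends to infinity at the boundary and as $\mu\to\infty$. Let $(\mu,u)$ minimize it, and write $F=F(\mu,u)$.

We claim that $F\le5q$. Take $(\mu^*,u^*)$ nearly optimal for $q$. By the monotonicity of $\psi$, we have $F(\max(\mu^*,q/R_1^2),u^*/2)\le4q$. Comparing with this point, and using $\mu R_1^2\le F$ and $1/u\le5F$, we obtain

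$$F\le4q+c_1\log(\mu R_1^2/q)+c_2\log(1/u)\le4q+(c_1+c_2)\log(5F).$$

Since $q$ is large, this forces $F\le5q$.

Put

$$V=\sum_\nu v_\nu,\qquad t''=\frac{hu^2}{(1-u)^2},\qquad r_0=\frac{\sqrt{2h}}{1-u}=\sqrt{2h}+\sqrt{2t''}.$$

By (A.1), the stationarity conditions are

$$\mu R_1^2=\sum_\nu(1-\ell_\nu)v_\nu+c_1,\qquad\sum_\nu(\ell_\nu v_\nu-\psi_\nu)=\frac{2(t'-t'')}u-c_2. \tag{A.4}$$

They imply $F=V+r_0^2+c_1+c_2$.

Since $\ell v-\psi\le\ell v-\ell^2\le uv$, the second condition gives $0.2/u\le c_2+u(V+r_0^2)\le c_2+5uq$. Hence $1/u\le C\sqrt q$. By the definition of $q$, we also have $(R_1/R)^2q\le F+3.8/u$. Altogether,

$$\Big(1-\frac{20q}{\lambda_1R^2}\Big)q-C\sqrt q\ \le\ V+r_0^2\ \le\ 5q-c_1. \tag{A.5}$$

**Step 2: a change of measure.** Under $P$, let $f_1$ be uniform on $[-\sqrt{20q},\sqrt{20q}]$, let $f_\nu\sim N(0,(1-\ell_\nu)v_\nu/a_\nu)$ independently for $\nu\ge2$, and let $y\sim N(f,I)$ given $f$.

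Under $Q$, let $y_1$ be uniform on $[-\sqrt{5q},\sqrt{5q}]$, let $y_\nu\sim N(0,1/(1-\ell_\nu))$ for $\nu\ge2$, and let $e_\nu\sim N(0,v_\nu)$ for all $\nu$, all independently. Under both measures $f_\nu=\ell_\nu y_\nu+e_\nu$.

For $0<\ell<1$ and $f=\ell y+e$, we have

$$(y-f)^2+\frac{af^2}{(1-\ell)v}=(1-\ell)y^2+\frac{e^2}v+u(e^2-af^2).$$

This follows from $1/v+u=1/\ell$ and $a/\{(1-\ell)v\}+ua=(1-\ell)/\ell$. The ratio of the normalizing constants is $(1-u\ell^2)^{-1/2}=e^{u\psi/2}$. Coordinates with $\ell_\nu=0$ have the same law under $P$ and $Q$. The first coordinate contributes the factor $\frac12\exp\{-u(e_1^2-\psi_1)/2\}$. Thus, on the set where $|y_1|,|e_1|\le\sqrt{5q}$,

$$dP=\frac12\exp\Big\{-\frac u2\Big(|e|^2-\sum_\nu a_\nu f_\nu^2-\sum_\nu\psi_\nu\Big)\Big\}\,dQ.$$

Let $E$ be the event of Lemma A.2, intersected with $\{|y_1|\le\sqrt{5q}\}$. On $E$ we have $|e|^2\le5q$ by (A.5), so $f_1^2\le20q$. By (A.4), $\sum_{\nu\ge2}f_\nu^2/\lambda_\nu\le R_1^2$ there. Hence $f\in\mathcal E$ on $E$. The second part of (A.4) gives

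$$dP\ge\tfrac12\exp\{-(t'-t'')+C_2u\sqrt q\}\,dQ\qquad\text{on }E. \tag{A.6}$$

**Step 3: the computer model.** If $h=0$, put $r=0$. Otherwise put $r=(r_0-C_3\sqrt{\log(1/\omega)})_+$, with $C_3$ a large absolute constant.

Hoeffding's inequality for random sign vectors shows that there are $\eta_1,\dots,\eta_M\in\mathbb R^{N'}$ of length $r$ with pairwise inner products at most $\omega r^2$. Indeed, $\binom M2e^{-N'\omega^2/2}<1$. Let $\eta$ be uniform on these points and $y'\sim N(\eta,I)$. We claim that every estimator $\tilde\eta(y')$ satisfies

$$\mathbb P\{|\tilde\eta-\eta|^2\ge(1-2\omega)r^2\}\ge0.9\,e^{-t''}. \tag{A.7}$$

This is trivial for $r=0$. For $r>0$, let $A_j=\{y':|\tilde\eta-\eta_j|^2<(1-2\omega)r^2\}$. Any $k$ of the $\eta_j$ have mean squared distance at least $r^2(1-\omega-1/k)$ from their centroid, and hence from every point. So no $y'$ lies in more than $1/\omega$ of the $A_j$. The $N(0,I)$-probabilities $p_j$ of the $A_j$ therefore have average at most $e^{-h'}$, where $h'=h-\log(1/\omega)\ge1$.

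Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, the $N(\eta_j,I)$-probability of $A_j$ is at most $\Phi(\Phi^{-1}(p_j)+r)$, which is concave and increasing in $p_j$. Also $\Phi^{-1}(e^{-h'})\le C-\sqrt{2h'}$. For large $C_3$, the probability in (A.7) is consequently at least $\Phi(3-\sqrt{2t''})\ge0.9e^{-t''}$.

**Step 4: conclusion.** Extend $P$ and $Q$ by the independent pair $(\eta,y')$. Let $(\tilde f,\tilde\eta)$ be any estimator, and let $G$ be the event in (A.7). Conditioning on $(y,e)$ and using Lemma A.2 gives

$$Q(E\cap G)\ge\tfrac34e^{-C_2u\sqrt q}\cdot0.9\,e^{-t''}.$$

The reflection $e\mapsto-e$ preserves $Q$, $E$, $G$ and the data. By the parallelogram law, at least one of the two reflected values of $f$ is at distance $|e|$ or more from $\tilde f$. Thus $E'=E\cap G\cap\{|\tilde f-f|\ge|e|\}$ carries at least half of the $Q$-mass of $E\cap G$. By (A.6),

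$$P(E')\ge\tfrac14\cdot\tfrac34\cdot0.9\,e^{1.9-t}\ge\tfrac98e^{-t}.$$

Conditioning the prior on $f\in\mathcal E$ can only increase this probability.

On $E'$, the squared error is at least $V-c_1+(1-2\omega)r^2$. Moreover $r^2\ge r_0^2-C\sqrt{q\log(1/\omega)}$, and $r=r_0=0$ when $M=1$. The result follows from (A.5) and the inequality $\sqrt{xq}\ge x\sqrt q$ for $0\le x\le1$. Randomized estimators are covered by conditioning on their randomness. ∎

We now prove the two theorems, taking $M=1$ and $N'=0$ for Theorem 3.1. Identify $(f,\eta)$ with the coefficients of $\zeta$ on $\phi_1,\dots,\phi_{N+N'}$.

Apply Lemma A.3 with $\lambda=\lambda_{N+N'}$ and $t=2$. With probability at least $1-e^{-2}/2>8/9$, the matrix $\Xi=(\phi_\nu(X_i))_{i\le n,\,\nu\le N+N'}$ satisfies $\Xi^\top\Xi\preceq n(1+2\kappa)I$.

Put $\tau_-^2=\tau^2/(1+2\kappa)$. For such a design, the responses can be simulated from a sequence observation with noise level $\tau_-$: multiply it by $\Xi$ and add independent noise with covariance $\sigma^2I-\tau_-^2\Xi\Xi^\top\succeq0$. After rescaling, the error bound of Proposition A.1 therefore holds in (1.1) with probability at least $\frac98(1-e^{-2}/2)e^{-t}>e^{-t}$.

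That bound involves the benchmark $q'$ formed from $\tau_-$ and $\lambda_1,\dots,\lambda_N$. Clearly $q'\le q$. Replacing $\mu$ by $\max(\mu,\lambda_{N+1})$ gives $q\le(1+2\kappa)q'+\lambda_{N+1}R^2$, so

$$\sqrt{q'}\ge(1-\kappa)\sqrt q-R\sqrt{\lambda_{N+1}}.$$

This yields both lower bounds. Finally, $\|\eta_j\|_{\mathcal H}^2\le5q/\lambda_{N+N'}$ gives the bound on $\Delta$. ∎

#### A.1.2. Upper bounds: Theorems 3.2 and 3.4

Theorem 3.2 is the case $\mathcal M=\{0\}$ of Theorem 3.4. Condition on a design in the event of Lemma A.3. For all $g\in\mathcal H$,

$$(1-\kappa)\|g\|^2\le\|g\|_*^2:=\|g\|_n^2+\kappa\lambda\|g\|_{\mathcal H}^2 .$$

The normal equations for the ridge fit read $\langle Sw,g\rangle_*=n^{-1}\sum_iw_ig(X_i)$. They give $\|Sw\|_*^2\le|w|^2/n$, so $\sigma^2SS^*\preceq\tau_+^2I$.

Write $\tilde\zeta=\zeta+b+S\varepsilon$. The same equations give $\|b\|_*^2=-\kappa\lambda\langle\zeta-\eta_1,b\rangle_{\mathcal H}$, so $\|b\|_*\le\sqrt{\kappa\lambda}\,(R+\Delta)$. Since $\kappa\le1/2$,

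$$\|b\|\le(R+\Delta)\sqrt\lambda .$$

Thus step 2 of the algorithm produces $y\sim N(P_{\mathcal V}(\zeta+b),\tau_+^2I)$. On $\mathcal H$, the seminorm $\|\cdot\|_\mu$ is bounded by both $\|\cdot\|$ and $\sqrt\mu\|\cdot\|_{\mathcal H}$. Hence, for some $k$,

$$\|\zeta+b-\eta_k\|_\mu\le\sqrt\mu R+\varrho+\|b\|.$$

The component of $\zeta+b$ orthogonal to $\mathcal V$ adds the same amount to $\|\hat f-\zeta-b\|^2$ as to $\|\zeta+b-\eta_k\|_\mu^2$. Proposition 4.1 therefore holds with $\zeta+b$ in place of $f$. By Jensen's inequality it also holds with $\hat\zeta$ in place of $\hat f$.

By Markov's inequality, with conditional probability at least $1-e^{-t}/2$,

$$\|\hat\zeta-\zeta-b\|^2\le(\sqrt\mu R+\varrho+\|b\|)^2+\tau_+^2\Big(\sum_\nu\psi_\nu+\frac{2(t+\log2)}u+\frac{2h}{1-u}\Big).$$

The choice of $(\mu,u)$ now gives

$$\|\hat\zeta-\zeta\|\le(1-\kappa)^{-1/2}(\sqrt q+2\tau)+\varrho+2\|b\|.$$

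Since $(1-\kappa)^{-1/2}\le1+\kappa\le3/2$, and the design event fails with probability at most $e^{-t}/2$, the theorem follows. ∎

#### A.1.3. Exact asymptotics: Corollaries 3.3 and 3.6

We have $\mathcal P_n\to0$, and $\mathcal P_n\ge\frac14\min(\lambda_kR^2,k\tau^2)$ for every $k$. By (2.6), $q\to0$, $q/\tau^2\to\infty$ and $q\ge2\tau^2t_n$.

Fix $1<p<1/\beta$ and take $\lambda=\{(t_n+\log32n)/n\}^p$. Then $\kappa_n(\lambda,t_n)\to0$ and $\lambda/q\to0$. Apply Theorem 3.2, and apply Theorem 3.1 with $N=\#\{\nu:\lambda_\nu>\lambda\}$. This proves Corollary 3.3.

For Corollary 3.6, write $\mu=c(kN_n)^{-\gamma}$, so that $\mu R^2=\tau^2N_nk^{-\gamma}$. The function $\psi$ is continuous on $(0,1]\times[0,1]$, and $\psi(a,u)\le\psi(a,1)\le\log(1/a)$. Hence $N_n^{-1}\sum_\nu\psi_\nu\to kJ(u)$, uniformly in $u$ and in $k$ from a compact subset of $(0,\infty)$.

Small $k$ are excluded from the minimization by the term $k^{-\gamma}$. Large $k$ are excluded because the sum increases in $k$ and $J(u)\ge J(0)>0$. Minimizing $k^{-\gamma}+kJ(u)$ over $k$, and using the continuity of $C_\gamma$ on $[0,\infty)^2$, we obtain

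$$q_n(R,t_n,\log M_n)/(\tau^2N_n)\to C_\gamma(t_*,h_*).$$

Theorem 3.4, with the same $\lambda$ and $\varrho=0$, gives the upper limit.

For the lower limit, apply Theorem 3.5 with fixed $\omega$ and $N=\lceil N_n/\omega\rceil$. Then $\lambda_{N+N'}\asymp\tau^2N_n$, so the diameters are bounded and $\kappa\to0$. Moreover $\lambda_{N+1}R^2/(\tau^2N_n)\to\omega^\gamma$. It remains to take $\omega$ small.

If $h_*=0$, use Corollary 3.3 instead, since $\mathcal M_n+\mathcal B_R$ contains a translate of $\mathcal B_R$. ∎

### A.2. Proof for Section 4

We prove Proposition 4.1. By scaling and translation we may assume that $\tau_+=1$ and $\eta_k=0$.

Let $P^*$ be the law under which $y\sim N(0,D^{-1})$. Under $P^*$, the process $B=D^{1/2}Z$ is a standard Brownian motion. The true law has density

$$(\det D)^{-1/2}\exp\big\{-\tfrac12\|y-f\|^2+\tfrac12\langle y,Dy\rangle\big\}$$

with respect to $P^*$.

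Equation (4.1) has smooth coefficients. Each $\pi_s(j)$ is a positive stochastic exponential, and $\sum_j\pi_s(j)-1$ solves a linear equation started at zero. The solution therefore stays in the simplex and exists uniquely on $[0,1]$. It is unchanged under an equivalent change of measure.

Put $g_s=D\bar\eta_s$ and $G=\int_0^1g_s\,ds$, so that $\hat f-f=Ly-f+G$. Solving (4.1) for $j=k$ gives

$$\frac{\log\{M\pi_1(k)\}}{1-u}=-\int_0^1\langle WD^{1/2}g_s,dB_s\rangle+\int_0^1\Big\langle g_s,\Big(W-\frac{1-u}2W^2D\Big)g_s\Big\rangle ds.$$

Let $\mathcal Z$ be the stochastic exponential of $u\int\langle WD^{1/2}g_s,dB_s\rangle$ at time one. Since $\pi_1(k)\le1$,

$$M^{-u/(1-u)}\le\mathcal Z\exp\Big\{-\frac u2\int_0^1\langle g_s,(2W-W^2D)g_s\rangle ds\Big\}\le\mathcal Z\exp\Big\{-\frac u2\langle G,WG\rangle\Big\}. \tag{A.8}$$

The last step uses $WD\preceq I$ and Jensen's inequality.

Define

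$$\Lambda(y,G)=\frac u2\|Ly-f+G\|^2-\frac12\|y-f\|^2+\frac12\langle y,Dy\rangle-\frac u2\langle G,WG\rangle.$$

The operator $W$ was chosen so that

$$\Lambda(x+uWG,G)=\Lambda(x,0)\qquad\text{for all }x,G\in\mathcal V. \tag{A.9}$$

To check this, put $w=Lx-f$ and note that $I+uLW=W$. Passing from the right side of (A.9) to the left increases the first term of $\Lambda$ by $u\langle w,WG\rangle+\frac u2\|WG\|^2$. It changes the next two terms together by $-u\langle w,WG\rangle-\frac{u^2}2\langle WG,LWG\rangle$. These changes add up to $\frac u2\langle G,WG\rangle$, which the last term cancels.

By (A.8) and (A.9),

$$\mathbb E\,e^{u\|\hat f-f\|^2/2}\le M^{u/(1-u)}(\det D)^{-1/2}\,E^*\big[\mathcal Z\,e^{\Lambda(y-uWG,0)}\big].$$

The process $g$ is bounded, so Girsanov's theorem applies. Under $\mathcal Z\,dP^*$, the vector $y-uWG=D^{-1/2}(B_1-uWD^{1/2}G)$ has law $N(0,D^{-1})$. The right side therefore equals

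$$M^{u/(1-u)}\,\mathbb E\,e^{u\|Ly-f\|^2/2}.$$

Finally, for a standard normal $z$ and a scalar $f$, (2.4) gives

$$\mathbb E\exp\Big\{\frac u2\big(\ell z-(1-\ell)f\big)^2\Big\}=\exp\Big\{\frac u2(\psi+af^2)\Big\}.$$

Multiplying over an eigenbasis of $L$ completes the proof. ∎

### A.3. Key lemmas

The first lemma is needed because $|e|^2$ need not concentrate when $u$ is close to one.

**Lemma A.2.** *Let $0<u<1$ and $0=a_1<a_2\le\dots\le a_N\le1$, with the corresponding $\ell_\nu$ and $v_\nu$. Suppose that $V=\sum_\nu v_\nu\le5q$, where $q\ge1$.*

*Under $Q$, let $e_\nu\sim N(0,v_\nu)$ for $\nu\ge1$ and $y_\nu\sim N(0,1/(1-\ell_\nu))$ for $\nu\ge2$ be independent. There are absolute constants $C_1,C_2$ such that the event $E$ on which*

$$\big||e|^2-V\big|\le C_1\sqrt q,\qquad\max_\pm\Big|\sum_{\nu\ge2}\big\{a_\nu(\ell_\nu y_\nu\pm e_\nu)^2-(1-\ell_\nu)v_\nu\big\}\Big|\le C_1\sqrt q$$

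*has $Q(E)\ge\frac34e^{-C_2u\sqrt q}$.*

*Proof.* By (2.4), $a_\nu\le1-\ell_\nu$, and so $a_\nu v_\nu\le\ell_\nu\le\min(1,v_\nu)$. For $\nu\ge2$ we also have $a_\nu\{\ell_\nu^2/(1-\ell_\nu)+v_\nu\}=(1-\ell_\nu)v_\nu$, so the sum in the definition of $E$ is centered.

The $v_\nu$ are nonincreasing. Let

$$T=\{\nu\le\min(N,\lceil\sqrt q\rceil):v_\nu\ge676\},\qquad V_T=\sum_{\nu\in T}v_\nu,$$

and let $\bar v$ be the largest $v_\nu$ outside $T$, or zero if there is none.

*The $e_\nu$ outside $T$.* By Chebyshev's inequality, with probability at least $7/8$,

$$U=\sum_{\nu\notin T}(e_\nu^2-v_\nu)\ \text{ satisfies }\ |U|\le13\sqrt{\bar vq},\qquad\Big|\sum_{\nu\notin T}a_\nu(e_\nu^2-v_\nu)\Big|\le13\sqrt q.$$

If $\bar v<676$, then $|U|\le338\sqrt q$. Otherwise $V_T\ge\sqrt q\,\bar v$, and $|U|\le V_T/2$. In either case we can choose $x\in[V_T/2,3V_T/2]$ with $|x-V_T+U|\le338\sqrt q$.

*The $e_\nu$ in $T$.* Suppose that $k=|T|\ge1$. Then $u\ge1/2$, because $v_\nu\le1/(1-u)$. Put $\xi_\nu=e_\nu/\sqrt{v_\nu}$ for $\nu\in T$, and consider the cone of positive vectors with $\max\xi_\nu\le2\min\xi_\nu$.

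The part of the cone where $\sum_Tv_\nu\xi_\nu^2\le x$ has volume proportional to $x^{k/2}$, and it contains the cube $[8^{-1/2},2^{-1/2}]^k$. Hence the part where $x\le\sum_Tv_\nu\xi_\nu^2\le x+1$ has volume at least $8^{-k/2}/(3x)$.

On that shell every $\xi_\nu^2\le8$, so the Gaussian density is at least $e^{-5k}$. Since $k\le2\sqrt q$ and $x\le8q$, the shell has probability at least $e^{-C_2u\sqrt q}$. On it, $|\sum_Ta_\nu(e_\nu^2-v_\nu)|\le7k$.

Whether or not $T$ is empty, we conclude that with probability at least $\frac78e^{-C_2u\sqrt q}$, both $||e|^2-V|$ and $|\sum_\nu a_\nu(e_\nu^2-v_\nu)|$ are at most $C\sqrt q$.

*The $y_\nu$.* Condition on such an $e$. The sum $\sum_{\nu\ge2}a_\nu\ell_\nu^2y_\nu^2$ has variance at most $2V$. The centered sum $\sum_{\nu\ge2}a_\nu\ell_\nu y_\nu e_\nu$ has variance at most $|e|^2\le Cq$. With conditional probability at least $7/8$, both are within $C\sqrt q$ of their means. Since $(7/8)^2>3/4$, the lemma follows. ∎

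The second lemma is a standard comparison of empirical and population norms.

**Lemma A.3.** *If $t\ge2$ and $\kappa=\kappa_n(\lambda,t)\le1/2$, then with probability at least $1-e^{-t}/2$,*

$$\big|\|g\|_n^2-\|g\|^2\big|\le\kappa\big(\|g\|^2+\lambda\|g\|_{\mathcal H}^2\big)\qquad\text{for all }g\in\mathcal H.$$

*Proof.* We use [19, Theorem 7.7.1]. Let $H_i$ be independent centered symmetric matrices with $\lambda_{\max}(H_i)\le U$ and $\sum_i\mathbb EH_i^2\preceq\Gamma$. Then, for $x\ge\|\Gamma\|_{\rm op}^{1/2}+U/3$,

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iH_i\Big)\ge x\Big\}\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|_{\rm op}}\exp\Big\{-\frac{x^2/2}{\|\Gamma\|_{\rm op}+Ux/3}\Big\}.$$

Equip a finite-dimensional subspace of $\mathcal H$ with the squared norm $\|g\|^2+\lambda\|g\|_{\mathcal H}^2$. The representer $k_x$ of evaluation at $x$ has squared norm at most $\mathcal N=\mathcal N(\lambda)$. The operator $\Sigma=\mathbb E\,k_X\otimes k_X$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le\mathcal N\le n$.

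Take $H_i=\pm(k_{X_i}\otimes k_{X_i}-\Sigma)$, $U=\mathcal N$ and $x=n\kappa$. For $\Gamma$, take $n\mathcal N\Sigma$ with its top eigenvalue raised to $n\mathcal N$. The condition on $x$ holds because $n\kappa^2\ge10\mathcal N$. The two signs together have failure probability at most

$$8(\mathcal N+1)\exp\{-n\kappa^2/(3\mathcal N)\}\le e^{-t}/2.$$

Let the subspaces increase to a dense subspace of $\mathcal H$. Both sides of the asserted inequality are continuous in $\|\cdot\|_{\mathcal H}$, so it holds on all of $\mathcal H$. ∎
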